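# The Logarithmic Cost of Incoherence in Linear Associative Memory: From Deterministic Frames to Optimal Vocabularies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can better embeddings remove the logarithm from the capacity of a linear memory? For Gaussian keys and targets, Barnfield, Kim, Nichani, Lee and Lu proved that a $d\times d$ matrix retrieves $n$ associations by argmax decoding at the sharp threshold $d^2=2n\log n$. We let the embeddings be deterministic and draw only the assignment at random. We first prove that the same threshold holds for *every* pair of incoherent (isotropic, nearly orthogonal and evenly spread) families. These include mutually unbiased bases and samples from any centered log-concave law. We then prove that, for incoherent keys, *no vocabulary of targets* removes the logarithm: retrieval fails below $d^2=n\log n$. One explicit vocabulary attains this bound for all incoherent keys in general position, and so stores twice as many associations as a Gaussian vocabulary. The same impossibility bound holds when keys and targets exchange roles.

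## 1 Introduction

A linear associative memory holds a table of facts in a single matrix. The model goes back to Kohonen [18], and it is now a standard model of factual recall in transformers [6, 22]. Given keys $v_1,\dots,v_n\in\mathbb R^d$ and a vocabulary of targets $u_1,\dots,u_n\in\mathbb R^d$, a matrix $W\in\mathbb R^{d\times d}$ produces the scores $s_{j,i}=u_j^\top Wv_i$. The table is a permutation $\pi$ of $[n]$, and top-1 retrieval asks that

$$s_{\pi(i),i}>s_{j,i}\qquad\text{for all } i \text{ and all } j\ne\pi(i).\tag{1}$$

We write $\mathsf{PR}_n$ for the event that some $W$ satisfies (1).

For independent Gaussian embeddings, Barnfield et al. [2] showed that the critical value of $d^2/(n\log n)$ is $2$. They read the logarithm as the price of winner-take-all decoding, and asked what survives for other embeddings. The question matters because their converse ranges over all matrices but only one ensemble of embeddings, whereas a vocabulary can be engineered or pretrained. We therefore ask:

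> *If the keys are nearly orthogonal, how many associations can a linear memory store with the best possible vocabulary?*

We fix the embeddings first and then draw $\pi$ uniformly. Embeddings that depended on $\pi$ could hold the table themselves. When the targets are i.i.d. and independent of the keys, one may take $\pi$ to be the identity, so the model of [2] is a special case.

### 1.1 Summary of main results

| Keys | Targets | Critical value of $d^2/(n\log n)$ |
|---|---|---|
| incoherent | incoherent | $2$, for every such pair (Theorem 1) |
| incoherent | best possible | at least $1$; equal to $1$ for keys in general position (Theorem 2) |
| best possible | incoherent | at least $1$; equal to $1$ for Gaussian targets (Theorem 3) |

**Universality.** Theorem 1 derives the threshold of [2] from three deterministic conditions. Achievability in [2] uses an independent block of coordinates, and impossibility uses Gaussian conditioning. A fixed family offers neither. We replace them by a leave-one-batch-out repair and a two-point estimate for permutation sums.

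**Optimal vocabularies.** Since $n\approx d^2$, the threshold of Theorem 2 reads $d^2=2n\log d$. The unavoidable logarithm is thus that of the dimension, rather than that of the number of competitors. A good vocabulary forms about $d$ clusters and separates the targets within a cluster by exact interpolation. The converse assumes nothing about the norms, angles or scales of the targets.

**Either side suffices.** By Theorem 3, incoherent targets also force the logarithm, whatever the keys. Some hypothesis on one side is needed (Remark 2).

### 1.2 Related work

**Gaussian capacity.** Giorlandino, Goldt and Maillard [15] analyze a decoupled model and rank-constrained memories. Lee, Iman and Ahn [19] determine the best recall above the threshold. Both assume Gaussian keys and targets. We borrow two ideas from [2]: repairing the few failures of a correlation matrix memory, and building a dual certificate from the upper tail of its scores.

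**Designed embeddings.** Guo et al. [16] ask fixed embeddings to support every permutation. They store $\Omega(d^{3/2})$ associations with the Hebbian rule and prove the upper bound $O(d^2)$ for all linear memories. Wang et al. [25] use cyclic polytopes for top-$k$ retrieval.

**Nearly deterministic designs.** Incoherent dictionaries with random supports are classical in sparse recovery [24]. Deterministic frames were observed to reproduce Gaussian phase transitions in [21], and universality of message passing for semirandom matrices is proved in [10].

### Notation

Throughout, $d\to\infty$ and $n=d^{2+o(1)}$, a range containing all thresholds above. We write $A\lesssim B$ if $A\le n^{o(1)}B$ uniformly in all indices, and "w.h.p." means with probability tending to one. The letter $c$ denotes a small positive constant. Bars denote averages. A vector in $\mathbb R^n$ is *centered* if its entries sum to zero, and $\Pi$ is the orthogonal projection onto centered vectors. Standard basis vectors are $\mathbf e_a$.

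## 2 Incoherent embeddings: the universal threshold

**Definition 1 (Incoherent family).** The family $v_1,\dots,v_n\in\mathbb R^d$ is *incoherent* if, after an invertible linear change of coordinates, the following hold for some $1\le L\lesssim1$:

- **(F1)** $\frac1n\sum_kv_kv_k^\top=I_d$ and $\|\bar v\|\le L/\sqrt d$;
- **(F2)** $|\langle v_i,v_k\rangle-d\,\mathbf 1_{i=k}|\le L\sqrt d$ for all $i,k$;
- **(F3)** $\frac1n\sum_k|\langle x,v_k\rangle|\ge\|x\|/L$ for all $x\in\mathbb R^d$.

A change of coordinates can be absorbed into $W$, so we assume it has been made.

**Theorem 1 (Universal threshold).** *Let the keys and the targets both be incoherent.*

1. *If $\liminf d^2/(n\log n)>2$, then $\mathbb P(\mathsf{PR}_n)\to1$.*
2. *If $\limsup d^2/(n\log n)<2$, then $\mathbb P(\mathsf{PR}_n)\to0$.*

Appendix B verifies incoherence for suitably signed unions of mutually unbiased bases, and w.h.p. for samples from any centered, nondegenerate log-concave law. Section 2.1 collects tools. Sections 2.2 and 2.3 prove the two directions.

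### 2.1 Frames and permutation sums

Conditions (F1) and (F3) give, for large $d$,

$$\Big\|\frac1n\sum_k\lambda_kv_k\Big\|^2\le\frac1n\sum_k\lambda_k^2,\qquad \frac1n\sum_k\langle x,v_k\rangle_+\ge\frac{\|x\|}{3L}.\tag{2}$$

Let $\xi^i=(\langle v_i,v_k\rangle/\sqrt d)_{k\le n}$, so that $\frac1n\langle\xi^i,\xi^{i'}\rangle=\langle v_i,v_{i'}\rangle/d$. Define the *profile* $b^i$ by setting the $i$th entry of $\xi^i$ to zero, centering, and rescaling to $\|b^i\|^2=n$. Each step moves $\xi^i/\sqrt n$ by $\lesssim d^{-1/2}$. Hence

$$\|b^i\|_\infty\lesssim1,\qquad \tfrac1n\|b^i-\xi^i\|^2\lesssim d^{-1},\qquad \tfrac1n|\langle b^i,b^{i'}\rangle|\lesssim d^{-1/2}\quad(i\neq i').\tag{3}$$

For $a,b\in\mathbb R^n$ put $[a,b]=\sum_ka_{\pi(k)}b_k$. If $a$ and $a'$ are centered, then

$$\mathbb E[a,b]=0,\qquad \mathbb E\big([a,b][a',b']\big)=\frac{\langle a,a'\rangle\langle\Pi b,\Pi b'\rangle}{n-1}.\tag{4}$$

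We use three known inequalities, each with an absolute constant $c_0>0$.

**(T1)** [20, Corollary 10.3] Let $B_{kl}$, $k,l\in[n]$, be symmetric $D\times D$ matrices with $\sum_{k,l}B_{kl}=0$, $\|B_{kl}\|\le R$ and $\|\frac1n\sum_{k,l}B_{kl}^2\|\le\sigma^2$. Then
$$\mathbb P\Big(\Big\|\sum_kB_{k,\pi(k)}\Big\|\ge x\Big)\le2D\,e^{-c_0x^2/(\sigma^2+Rx)}.$$

**(T2)** [1, Theorem 3.1] If $f$ is convex and $\lambda$-Lipschitz, then $X=f(b_{\pi(1)},\dots,b_{\pi(n)})$ satisfies
$$\mathbb P(|X-\mathbb EX|\ge x)\le2e^{-c_0x^2/(\lambda\|b\|_\infty)^2}.$$

**(T3)** Let $\pi^{kk'}$ be $\pi$ with its values at $k$ and $k'$ exchanged. If $\frac1n\sum_{k,k'}(f(\pi)-f(\pi^{kk'}))_+^2\le\sigma^2$ for every $\pi$, then $\mathbb P(f-\mathbb Ef\ge x)\le e^{-c_0x^2/\sigma^2}$. This is Herbst's argument applied to the modified log-Sobolev inequality for random transpositions [4].

The next two lemmas are proved in Appendix A.

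**Lemma 1 (Exponential moment).** *If $a$ is centered, $\|a\|\lesssim1$, $\|a\|_\infty\lesssim d^{-1/2}$ and $\|b\|_\infty\lesssim1$, then, for large $n$,*
$$\mathbb Ee^{[a,b]}\le2\exp\big(\|a\|^2\|b\|^2/(2n)\big).$$

Fix $\gamma>0$ and $\tau\in(0,1)$, and let $t=\sqrt{\gamma\log n}$. Our certificates use the likelihood ratio of $\mathcal N(t,1-\tau)$ to $\mathcal N(0,1)$ and its nonlinear part:

$$\psi(x)=\frac1{\sqrt{1-\tau}}\exp\Big(tx-\frac{t^2}2-\frac{\tau(x-t)^2}{2(1-\tau)}\Big),\qquad \phi(x)=\psi(x)-1-tx.\tag{5}$$

The function $\psi$ is a Gaussian bump of fixed width and height $\|\psi\|_\infty=O(n^{\gamma/(2\tau)})$.

Let $n^{-1/2}\le\mu\le d^{-1/2}$. Call $(a,b)$ a *standard pair* if both vectors are centered, $\|a\|^2=1$, $\|b\|^2=n$, $\|a\|_\infty\lesssim\mu$ and $\|b\|_\infty\lesssim1$.

**Lemma 2 (Two-point estimate).** *For a standard pair, $\eta=[a,b]$ satisfies $\mathbb E\psi(\eta)=1+o(1)$ and $\mathbb E\phi(\eta)^2\lesssim\|\psi\|_\infty$. Let $\eta'=[a',b']$ come from a second standard pair, and suppose that $\rho=\langle a,a'\rangle\langle b,b'\rangle/n$ satisfies $|\rho|\lesssim d^{-1/2}$. Then*
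$$|\mathbb E\,\phi(\eta)\phi(\eta')|\lesssim\rho^2+\mu^2.$$

The last bound is quadratic in both parameters and contains no factor of $\|\psi\|_\infty$. Both features are needed for the sharp constants.

### 2.2 Achievability by leave-one-batch-out repair

We allow repeated labels, which Section 3 will need.

**Proposition 1.** *Let the keys be incoherent, let $n^{1/3}\le N\le n$, and let $y:[n]\to[N]$. Let $f_1,\dots,f_N$ be vectors with*
$$\max_{j,j'}|\langle f_j,f_{j'}\rangle-\mathbf 1_{j=j'}|=o(1),\qquad \max_j\sum_{l=1}^n\langle f_j,f_{y(l)}\rangle^2\le(1+o(1))\frac nd.$$
*Give key $i$ the label $y_i=y(\pi(i))$. If $\liminf d^2/(n\log N)>2$, then w.h.p. some $W$ satisfies $f_{y_i}^\top Wv_i>f_j^\top Wv_i$ for all $i$ and all $j\ne y_i$.*

Taking $N=n$, $y(l)=l$ and $f_j=u_j/\sqrt d$ gives Theorem 1(1).

*Proof.* Put $g_{jl}=\langle f_j,f_{y(l)}\rangle$, $\bar f=\frac1n\sum_lf_{y(l)}$ and $\bar g_j=\langle f_j,\bar f\rangle$. Let $\beta_{ik}=\mathbf 1_{k\ne i}\langle v_i,v_k\rangle/d$. The cross-talk of the centered correlation matrix memory is
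$$X_{ji}=\sum_k(g_{j,\pi(k)}-\bar g_j)\beta_{ik}.$$

**Step 1: Few keys are at risk.** Fix $\epsilon>0$ with $d^2\ge(2+3\epsilon)n\log N$. For fixed $p$ and distinct $i_1,\dots,i_p$, conditions (F1) and (F2) give $\|\sum_r\beta_{i_r,\cdot}\|^2=(p+o(1))n/d$. Apply Lemma 1 with $a=(g_{j,\cdot}-\bar g_j)/\sqrt d$, and use Chernoff's bound with parameter $(2+2\epsilon)x\log N$. For fixed $x>0$,

$$\mathbb P\Big(\pm\sum_{r\le p}X_{j,i_r}\ge px\Big)\le2N^{-(1+\epsilon)px^2}.\tag{6}$$

Choose $\delta\in(0,1/7)$ with $(1+\epsilon)(1-7\delta)^2>1$. For a small fixed $c\in(0,\delta^2/3)$, the following hold w.h.p.:

- (a) $|X_{ji}|\le3$ for all $j,i$;
- (b) at most $n^{1-c}$ keys $i$ have $\max_jX_{ji}>1-7\delta$;
- (c) for every $j$, at most $n^{1-c}$ keys $i$ have $X_{ji}<-\delta$.

Parts (a) and (b) follow from (6) with $p=1$, by a union bound and Markov's inequality. For (c), the expected number of ordered $p$-tuples of distinct such keys is at most $2n^{p(1-\delta^2/3)}$. So (c) fails for a given $j$ with probability $O(n^{-p(\delta^2/3-c)})$, and we take $p$ large.

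**Step 2: Flag each key without using its own batch.** Split the keys into $K=\lceil n^{c/4}\rceil$ fixed batches of nearly equal size. Let $I(i)$ be the batch of $i$, and let $X^-_{ji}$ be $X_{ji}$ with the terms $k\in I(i)$ removed. The removed sum is covered by (T1), with $\sigma^2\lesssim1/K$ and $R\lesssim d^{-1/2}$. Hence w.h.p.

- (d) $|X_{ji}-X_{ji}^-|\le\delta$ for all $j,i$.

Define
$$h_{ji}=\mathbf 1\Big\{X^-_{ji}<-2\delta\ \text{ or }\ \max_{j'}X^-_{j'i}>1-6\delta\Big\}.$$
For $i\in I$, these flags are measurable with respect to $\mathcal F_I=\sigma(\pi(k):k\notin I)$. On (b)–(d), we have $\sum_ih_{ji}\le2n^{1-c}$ for every $j$.

**Step 3: Add a centered repair.** Let $w_k=h_{y_k,k}f_{y_k}$ and
$$W=\frac1d\sum_k\Big(f_{y_k}-\bar f+7\big(w_k-\mathbb E[w_k\mid\mathcal F_{I(k)}]\big)\Big)v_k^\top .$$
Given $\mathcal F_I$, the restriction of $\pi$ to $I$ is a uniform bijection onto a known set. By Cauchy–Schwarz, both $\bar g_j$ and $\langle f_j,\mathbb E[w_i\mid\mathcal F_{I(i)}]\rangle$ are $O(\sqrt{K/d})$. Separating the term $k=i$ gives, uniformly,
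$$f_j^\top Wv_i=(1+7h_{y_i,i})\mathbf 1_{j=y_i}+X_{ji}+7\sum_IY^I_{ji}+o(1).$$
Here $Y^I_{ji}$ is $\sum_{k\in I}h_{y_k,k}\,g_{j,\pi(k)}\beta_{ik}$ minus its conditional mean given $\mathcal F_I$.

On the $\mathcal F_I$-measurable event $\max_{j}\sum_{k\in I}h_{jk}\le2n^{1-c}$, inequality (T1) applies conditionally, with $R\lesssim d^{-1/2}$ and
$$\sigma^2\le\frac1{|I|}\cdot2n^{1-c}\cdot\frac{2n}d\cdot\frac{L^2}d\lesssim Kn^{-c}.$$
Thus w.h.p. $\sum_I|Y^I_{ji}|\lesssim K(\sqrt{Kn^{-c}}+d^{-1/2})\lesssim n^{-c/8}$ for all $j,i$.

If $h_{y_i,i}=1$, then by (a) the margin of key $i$ is at least $8-6-o(1)$. Otherwise, by (d), its correct score is at least $1-3\delta-o(1)$ and every other score is at most $1-5\delta+o(1)$. ∎

### 2.3 Impossibility via a tilted certificate

*Proof of Theorem 1(2).* Choose $\gamma<2$ above $\limsup d^2/(n\log n)$, and choose $\tau\in(\gamma/2,1)$. Then $t\sqrt n/d\ge1+c$ and $\|\psi\|_\infty\le n^{1-c}$.

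Let $b^i$ be the key profiles, and let $a^j$ be the target profiles divided by $\sqrt n$. These form standard pairs with $\mu=n^{-1/2}$. Put
$$\eta_{ji}=[a^j,b^i],\qquad \Gamma=\sum_k(u_{\pi(k)}-\bar u)v_k^\top,\qquad \eta^0_{ji}=\frac{u_j^\top\Gamma v_i}{d\sqrt n},\qquad m_i=\frac1n\sum_j\psi(\eta_{ji}).$$
By (3) and (4), $\mathbb E(\eta_{ji}-\eta_{ji}^0)^2\lesssim1/d$. By (F1), $\frac1n\sum_{j,i}\eta^0_{ji}u_jv_i^\top=(\sqrt n/d)\Gamma$. Substituting $\psi(x)=1+tx+\phi(x)$ gives the exact identity

$$\frac1n\sum_{j,i}\psi(\eta_{ji})(u_{\pi(i)}-u_j)v_i^\top=\Big(1-\frac{t\sqrt n}d\Big)\Gamma-\mathcal E_1-\mathcal E_2+\mathcal E_3,\tag{7}$$

where
$$\mathcal E_1=\frac1n\sum_{j,i}\phi(\eta_{ji})u_jv_i^\top,\qquad \mathcal E_2=\frac tn\sum_{j,i}(\eta_{ji}-\eta^0_{ji})u_jv_i^\top,\qquad \mathcal E_3=\sum_i(m_i-1)u_{\pi(i)}v_i^\top.$$

The correlation $\rho$ of $\eta_{ji}$ and $\eta_{j'i'}$ satisfies $|\rho|\lesssim d^{-1/2}$ when exactly one index agrees, and $|\rho|\lesssim d^{-1}$ when neither does. Expanding the square and using (F2) and Lemma 2,
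$$\mathbb E\|\mathcal E_1\|_F^2\lesssim d^2\|\psi\|_\infty+n\,d^{3/2}\,d^{-1}+n^2\,d\,d^{-2}.$$
The $n^2$ matrices $u_jv_i^\top$ are isotropic, so the first bound in (2) gives $\mathbb E\|\mathcal E_2\|_F^2\lesssim n^2/d$.

For $\mathcal E_3$, Lemma 2 and (4) give $\mathbb E(m_i-1)^2\lesssim\|\psi\|_\infty/n+d^{-1/2}$. Apply (T1) to $B_{kl}=u_lu_l^\top\otimes v_kv_k^\top-I$, with $R=2d^2$ and $\sigma^2=2d^2n$. It shows that w.h.p.
$$\Big\|\sum_iu_{\pi(i)}u_{\pi(i)}^\top\otimes v_iv_i^\top\Big\|\lesssim n,\qquad\text{and hence}\qquad \|\mathcal E_3\|_F^2\lesssim n\sum_i(m_i-1)^2.$$
By Markov's inequality, all three errors have norm at most $n^{1-c'}$ w.h.p., for some $c'>0$.

Suppose that $W$ satisfies (1). Then $W\neq0$, and its inner product with the left side of (7) is nonnegative. On the other hand,
$$\sum_is_{\pi(i),i}=\sum_i\max_js_{j,i}\ge\frac1{3L}\sum_i\|Wv_i\|\ge\frac{n\|W\|_F}{3L^2}.$$
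The first inequality is (2). The second is Minkowski's inequality together with (F3) for each row of $W$. Since $\|\bar u\|\|\bar v\|\lesssim1/d$, it follows that $\langle W,\Gamma\rangle\ge n\|W\|_F/(4L^2)$. The inner product of $W$ with the right side of (7) is therefore negative, a contradiction. ∎

## 3 Arbitrary vocabularies: the optimal threshold

Keys are in *general position* if any $d$ of them are linearly independent. This holds almost surely for samples from a density.

**Theorem 2 (Optimal vocabulary).** *Let the keys be incoherent.*

1. *If $\liminf d^2/(n\log n)>1$ and the keys are in general position, then an explicit vocabulary, depending only on $(n,d)$, gives $\mathbb P(\mathsf{PR}_n)\to1$.*
2. *If $\limsup d^2/(n\log n)<1$, then $\displaystyle\sup_{u_1,\dots,u_n\in\mathbb R^d}\mathbb P(\mathsf{PR}_n)\to0$.*

### 3.1 Achievability by clustering and interpolation

*Proof of Theorem 2(1).* Let $p=\lceil4d/\log n\rceil$ and $N=d-2p$. View $\mathbb R^d$ as the sum of $\mathbb R^N$ and $p$ planes. Split the targets into $N$ clusters of size at most $q=\lceil n/N\rceil$, and let $y(j)$ be the cluster of $j$.

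Since $\lfloor d/q\rfloor\ge\frac12\log n$, we can assign each cluster to a plane so that each plane receives at most $d$ targets. Choose distinct unit vectors $\omega_j\in\mathbb R^2$. Let $u_j$ equal $\mathbf e_{y(j)}$ on $\mathbb R^N$, equal $\omega_j$ on the plane of its cluster, and vanish elsewhere.

We have $\log N=(\frac12+o(1))\log n$ and $q=(1+o(1))n/d$. Proposition 1 with $f_j=\mathbf e_j$ therefore gives w.h.p. a map $W_0$ into $\mathbb R^N$ that strictly ranks the correct cluster first for every key.

By general position, there is a map $W_1$ into the planes such that, for every $i$, the component of $W_1v_i$ in the plane of $\pi(i)$ is $\omega_{\pi(i)}$. For small $\theta>0$, the matrix $W_0+\theta W_1$ still ranks the correct cluster first. Within that cluster, $\langle\omega_j,\omega_{\pi(i)}\rangle$ is uniquely maximized at $j=\pi(i)$. ∎

### 3.2 Impossibility for every vocabulary

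The sum of the correct scores depends on the assigned keys only through a rank-$d$ projection. We write each projected key as a nonnegative combination of the original keys, so that every key receives total weight less than one. The correct scores then sum to less than the winning scores.

In this section and the next, choose $\gamma<1$ above $\limsup d^2/(n\log n)$, and choose $\tau\in(\gamma,1)$. For some $c\in(0,1/2)$,

$$\frac d{t\sqrt n}\le1-c,\qquad \|\psi\|_\infty\le d^{1-c}.\tag{8}$$

Set $\Lambda=(L\log n)^2$. By (4), every centered $a$ satisfies

$$\mathbb E\Big\|\sum_ka_{\pi(k)}v_k\Big\|^2\le2d\|a\|^2.\tag{9}$$

**Lemma 3 (Nonnegative representation).** *Let $a$ be a centered unit vector with $\|a\|_\infty\lesssim d^{-1/2}$, and let $\eta_i=[a,b^i]$. Then*
$$\frac t{\sqrt d}\sum_ka_{\pi(k)}v_k=\frac1n\sum_i\psi(\eta_i)v_i+\mathcal E,\qquad \mathbb E\|\mathcal E\|^2\lesssim d^{-c}.$$
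*Moreover, $\mathbb E\big(\frac1n\sum_i\psi(\eta_i)-1\big)^2\lesssim d^{-1/2}$.*

*Proof.* By (F1), the left side equals $\frac tn\sum_i[a,\xi^i]v_i$. Hence
$$\mathcal E=-\bar v+\frac tn\sum_i[a,\xi^i-b^i]v_i-\frac1n\sum_i\phi(\eta_i)v_i.$$
By (F1) and (2)–(4), the first two terms have mean square $\lesssim1/d$. By (F2) and Lemma 2 with $\mu=d^{-1/2}$, the third has mean square $\lesssim\frac dn\|\psi\|_\infty+\sqrt d\cdot d^{-1}$.

For the last claim, expand the square of $\frac1n\sum_i(\phi(\eta_i)+t\eta_i)$ separately for its two parts, using Lemma 2 and (4). ∎

*Proof of Theorem 2(2).* Translating the vocabulary does not affect (1), so assume $\bar u=0$. Let $P$ be the orthogonal projection onto $\{(\langle x,u_l\rangle)_{l\le n}:x\in\mathbb R^d\}$. It has rank at most $d$. The high-probability events below depend only on $P$, the keys and $\pi$.

Suppose that $W$ satisfies (1). Put
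$$z_l=W^\top u_l,\qquad R=\max_l\|z_l\|>0,\qquad F(x)=\max_l\langle z_l,x\rangle\ge0.$$
Let $Z$ and $Y$ be the $n\times d$ matrices with rows $z_l$ and $v_{\pi^{-1}(l)}$. Then $Z=PZ=\Pi Z$. By (1) and (2),

$$M:=\sum_iF(v_i)=\langle Z,\Pi Y\rangle,\qquad M\ge\frac{nR}{3L}.\tag{10}$$

**Step 1: Discard exceptional rows.** Let $H=\{l:P_{ll}>\Lambda d/n\}$, so that $|H|\le n/\Lambda$. Write $I_H$ for the coordinate projection onto $H$, and $P'$ for the orthogonal projection onto the range of $I_HP$.

Set $A=PI_{H^c}\Pi$. Its rows $A_j$ are centered, and
$$\|A\|_{\rm op}\le1,\qquad \|A\|_F^2\le d,\qquad \|A_j\|^2\le P_{jj}.$$
Let $x_j=\sum_kA_{j,\pi(k)}v_k$ be the $j$th row of $AY$. Then
$$M=\langle I_HZ,P'\Pi Y\rangle+\sum_j\langle z_j,x_j\rangle.$$
Let $G=\{j\notin H:\|A_j\|^2\ge d/(n\Lambda)\}$. Cauchy–Schwarz on $H$ gives $\sum_{j\notin G}\|A_j\|\le2\sqrt{nd/\Lambda}$. By (9),
$$\mathbb E\Big(\sqrt{|H|}\,\|P'\Pi Y\|_F+\sum_{j\notin G}\|x_j\|\Big)\le5d\sqrt{n/\Lambda}=o(n/L).$$
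By Markov's inequality and (10), w.h.p.

$$(1-o(1))M\le\sum_{j\in G}\langle z_j,x_j\rangle.\tag{11}$$

**Step 2: Represent the remaining rows.** For $j\in G$, put $a^j=A_j/\|A_j\|$ and $r_j=\|A_j\|\sqrt{n/d}$. Then $r_j\ge\Lambda^{-1/2}$ and $\sum_{j\in G}r_j\le n$. Since $|P_{jl}|\le\sqrt{P_{jj}P_{ll}}$, we also have
$$\|a^j\|_\infty\le2\Lambda^{3/2}\sqrt{d/n}\lesssim d^{-1/2}.$$
Apply Lemma 3 with $\eta_{ji}=[a^j,b^i]$, and use $\langle z_j,v_i\rangle\le F(v_i)$. This gives

$$\sum_{j\in G}\langle z_j,x_j\rangle\le\frac d{t\sqrt n}\Big(\sum_im_iF(v_i)+R\sum_{j\in G}r_j\|\mathcal E_j\|\Big),\qquad m_i=\frac1n\sum_{j\in G}r_j\psi(\eta_{ji}).\tag{12}$$

By Markov's inequality, $\sum_jr_j\|\mathcal E_j\|=o(n/L)$ w.h.p. It remains to prove that $\max_im_i\le1+o(1)$ w.h.p. Given this, (8) and (10)–(12) yield $M\le(1-c+o(1))M$, a contradiction.

**Step 3: No key receives too much weight.** Fix $i$. Lemma 2 gives $\mathbb Em_i\le1+o(1)$. The variables $\eta_{ji}$ may be strongly correlated in $j$, so we express $m_i$ through convex functions. Taylor's formula gives $\psi(x)=\frac12\int_{\mathbb R}\psi'''(s)(x-s)_+^2\,ds$, and therefore
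$$m_i=\frac12\int\psi'''(s)\,Q_s^2\,ds,\qquad Q_s=\Big(\frac1n\sum_{j\in G}r_j(\eta_{ji}-s)_+^2\Big)^{1/2}.$$
Each $Q_s$ is a convex function of the permuted vector $b^i$. Since $\|A\|_{\rm op}\le1$, its squared Lipschitz constant is at most $\max_j1/(dr_j)\lesssim1/d$. By (T2), for every fixed $p$,
$$\|Q_s^2-\mathbb EQ_s^2\|_{L^p}\lesssim d^{-1/2}(\mathbb EQ_s^2)^{1/2}+d^{-1}.$$

The inequality $x_+^2\le e^{tx}$ and Lemma 1 give $\mathbb EQ_s^2\le2e^{t^2/2-ts}$. Directly from (5),
$$\int|\psi'''(s)|\,ds=O(\|\psi\|_\infty),\qquad \int|\psi'''(s)|\,e^{t^2/2-ts}\,ds=O(t^3).$$
Minkowski's inequality and Cauchy–Schwarz now give
$$\|m_i-\mathbb Em_i\|_{L^p}\lesssim\sqrt{\|\psi\|_\infty/d}+\|\psi\|_\infty/d\lesssim d^{-c/2}.$$
Markov's inequality with large $p$ and a union bound over $i$ complete the proof. All estimates are uniform over the vocabulary. ∎

**Remark 1 (Repeated answers).** Distinctness of the targets was used only to ensure $R>0$. The converse thus also covers randomly permuted tables whose answers repeat with arbitrary frequencies, provided two different answers occur.

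## 4 Arbitrary keys: the same barrier

**Theorem 3 (Optimal keys).**

1. *If the targets are i.i.d. standard Gaussian and $\liminf d^2/(n\log n)>1$, then explicit keys give $\mathbb P(\mathsf{PR}_n)\to1$.*
2. *If the targets are incoherent and $\limsup d^2/(n\log n)<1$, then $\displaystyle\sup_{v_1,\dots,v_n\in\mathbb R^d}\mathbb P(\mathsf{PR}_n)\to0$.*

### 4.1 Achievability by planar keys

We repair the least-squares certificate of sparse recovery [14]. The cost per key, $2\log(n/d)$, is the one familiar from the faces of Gaussian polytopes [9].

*Proof of Theorem 3(1).* Divide the keys evenly among $\lfloor d/2\rfloor$ orthogonal planes. In each plane, place its $q=(2+o(1))n/d$ keys at the vertices of a regular polygon on the unit circle.

Condition on $\pi$ and fix a plane. Let $S$ be the set of its assigned targets, and let $\omega_j\in\mathbb R^2$ be the key assigned to $j\in S$. It suffices to find, with probability $1-o(1/d)$, a matrix $T\in\mathbb R^{2\times d}$ with
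$$Tu_j=\omega_j\quad(j\in S),\qquad \|Tu_j\|<1\quad(j\notin S),$$
since $W$ can then act as $T^\top$ on this plane. Every estimate below holds with that probability.

Let $U_S$ and $\Omega$ have columns $u_j$ and $\omega_j$ for $j\in S$, and put $T_0=\Omega(U_S^\top U_S)^{-1}U_S^\top$. We have $\Omega\Omega^\top=(q/2)I_2$ and $\sigma_{\min}(U_S)^2\ge(1-o(1))d$. Hence $\|T_0\|_{\rm op}^2\le1/((1+\epsilon)\log n)$ for some $\epsilon>0$.

Given $U_S$, the vectors $T_0u_j$, $j\notin S$, are independent, and
$$\mathbb P(\|T_0u_j\|>x)\le n^{-(1+\epsilon)x^2/2}.$$
So all have norm at most $2$. For small $\delta,c'>0$, Chernoff's bound shows that $B=\{j\notin S:\|T_0u_j\|>1-\delta\}$ has at most $d^{1-c'}$ elements.

Let $u_j'$ be the component of $u_j$ orthogonal to the range of $U_S$. Given $U_S$, these Gaussian vectors are independent of all the $T_0u_j$. Let $T_1$ be the minimum-norm solution of $T_1u_j'=-T_0u_j$, $j\in B$. Then $T_1U_S=0$ and $\|T_1\|_F^2=O(|B|/d)=O(d^{-c'})$.

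The remaining $u_j'$ are independent of $T_1$, so $\|T_1u_j\|<\delta$ for all $j\notin S\cup B$. Take $T=T_0+T_1$. ∎

### 4.2 Impossibility via rescaling

The following is a form of the radial isotropic position of Barthe [3] and Forster [13].

**Lemma 4.** *For nonzero $v_1,\dots,v_n\in\mathbb R^d$ there are weights $w_k\ge0$, not all zero, such that the orthogonal projection $P$ onto $\{(w_k\langle x,v_k\rangle)_{k\le n}:x\in\mathbb R^d\}$ has $\max_kP_{kk}\le(d+1)/n$.*

*Proof.* Choose a nonempty subfamily $S$ minimizing $\varrho=\operatorname{rank}(S)/|S|$. Then $\varrho\le d/n$. By Edmonds' description of the base polytope [11], $\varrho\mathbf 1_S$ is a convex combination of indicators of bases of $S$. Working in the span of $S$, the Cauchy–Binet formula then shows that
$$\Phi(\theta)=\log\det\sum_{k\in S}e^{\theta_k}v_kv_k^\top-\varrho\sum_{k\in S}\theta_k$$
is bounded below. It therefore has points with arbitrarily small gradient. With $w_k=e^{\theta_k/2}$ on $S$ and $w_k=0$ elsewhere, we have $\partial_k\Phi=P_{kk}-\varrho$. ∎

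*Proof of Theorem 3(2).* A zero key cannot be retrieved, so Lemma 4 applies. Let $A=P\Pi$. Then $\|A_i\|^2\le(d+1)/n$ and $|A_{ik}|\le3d/n$. Put $\tilde u_i=\sum_kA_{ik}u_{\pi(k)}$.

Let $\mathcal K$ be the convex hull of the targets and $h$ its support function. By (2), $h(x)\ge\|x\|/(3L)$, so $0\in\mathcal K$. Fix $\theta<1$ with $\theta^2>1-c$, where $c$ is from (8). We claim that w.h.p.

$$\max_i\operatorname{dist}(\tilde u_i,\theta\mathcal K)=o(1/L).\tag{13}$$

Suppose (13) holds and $W$ satisfies (1). The vectors $x_k=w_kWv_k$ are not all zero, and
$$\sum_kh(x_k)=\sum_k\langle x_k,u_{\pi(k)}\rangle=\sum_i\langle x_i,\bar u+\tilde u_i\rangle\le(\theta+o(1))\sum_ih(x_i).$$
This is a contradiction, so it remains to prove (13).

Fix $i$ and let $f(\pi)=\operatorname{dist}(\tilde u_i,\theta\mathcal K)\le\|\tilde u_i\|$. We apply (9) and Lemma 3 to the targets, with $\pi^{-1}$ in place of $\pi$.

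If $\|A_i\|^2<d/(n\Lambda)$, then (9) gives $\mathbb Ef=o(1/L)$. Otherwise Lemma 3 applies to $A_i/\|A_i\|$ and gives
$$\tilde u_i=\frac{\sqrt d\,\|A_i\|}{t}\Big(\frac1n\sum_j\psi(\eta_j)u_j+\mathcal E\Big),$$
with prefactor at most $\theta^2$. Thus $f\le\|\mathcal E\|$ whenever $\frac1n\sum_j\psi(\eta_j)\le1/\theta$. This event fails with probability $\lesssim d^{-1/2}$, and $\mathbb Ef^2=O(\log n)$ by (9). So again $\mathbb Ef=o(1/L)$.

For concentration, let $g$ be a subgradient of the distance at $\tilde u_i$, so that $\|g\|\le1$. By convexity,
$$f(\pi)-f(\pi^{kk'})\le(A_{ik}-A_{ik'})\langle g,u_{\pi(k)}-u_{\pi(k')}\rangle .$$
By (F1), the quantity in (T3) is at most $8\|A_i\|^2+8\sum_kA_{ik}^2\langle g,u_{\pi(k)}\rangle^2$. The last sum is bounded by the norm of the Gram matrix of the vectors $A_{ik}u_{\pi(k)}$. By (F2), that norm is at most
$$d\max_kA_{ik}^2+L\sqrt d\,\|A_i\|^2\lesssim d^{-1/2}.$$
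Inequality (T3) with $x=d^{-1/8}$ and a union bound over $i$ prove (13). ∎

**Remark 2 (Some hypothesis is needed).** The usual proof that cyclic polytopes are neighborly (see [25]) gives embeddings with no logarithmic loss. Take $u_j=(1,j,\dots,j^{d-1})$ and keys $\mathbf e_a\otimes(1,s)$, with $a\le d/2$ and $1\le s\le(d-1)/2$. In each plane the scores are $p_0(j)+sp_1(j)$, for arbitrary polynomials of degree less than $d$. If key $s$ has target $j_s$, interpolate $p_1(j_s)=2s$ and $p_0(j_s)=-s^2$. Then subtract a large multiple of $\prod_s(j-j_s)^2$ from $p_0$. This stores every table with $n\approx d^2/4$.

## 5 Conclusion

The logarithmic barrier of [2] is a consequence of incoherence, the near-orthogonality behind the superposition picture of neural representations [12]. Incoherence on both sides costs exactly $2\log n$ parameters per association, to leading order. Incoherence on one side already costs $2\log d$, however the other side is designed.

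Three questions remain. We do not know whether (F3), or general position in Theorem 2(1), can be removed. We have proved Theorem 3(1) only for Gaussian targets. Finally, it would be useful to know how the cost falls as the coherence grows from $d^{-1/2+o(1)}$ toward a constant.

## Appendix A. Exponential moments of permutation sums

The proof uses the transposition coupling of Stein's method [5, 8]. As before, $n^{-1/2}\le\mu\le d^{-1/2}$. A dot denotes the bilinear product.

**Lemma 5.** *Let $a_l\in\mathbb R^2$ and $b_k\in\mathbb C^2$ satisfy*
$$\sum_la_l=\sum_kb_k=0,\qquad \sum_l\|a_l\|^2\lesssim1,\qquad \|a_l\|\lesssim\mu,\qquad \|b_k\|\lesssim1.$$
*Put $S=\sum_ka_{\pi(k)}\cdot b_k$ and $\kappa_p=\frac1n\sum_{k,l}(a_l\cdot b_k)^p$. Let $\kappa_*$ be $\kappa_2$ computed with $\operatorname{Re}b$ in place of $b$. Then $|\kappa_3|\lesssim\mu$ and*
$$\big|\mathbb Ee^S-e^{\kappa_2/2+\kappa_3/6}\big|\lesssim\mu^2e^{\kappa_*/2}.$$

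Lemma 1 is the real scalar case, since centering $b$ leaves $[a,b]$ unchanged and does not increase $\|b\|$.

*Proof.* The bound on $\kappa_3$ is immediate. Write $\alpha_k=a_{\pi(k)}$ and $M(x)=\mathbb Ee^{xS}$ for $x\in[0,1]$. In the $k$th term of $M'(x)$, replace $\pi$ by $\pi^{kk'}$ and average over $k'$. This gives $M'(x)=\mathbb E(e^{xS}T)$, where
$$T=\frac1n\sum_{k,k'}(\alpha_{k'}\cdot b_k)\exp\big(x(\alpha_{k'}-\alpha_k)\cdot(b_k-b_{k'})\big).$$

Expand the exponential to second order. The remainder is $\lesssim\sum_l\|a_l\|^4\lesssim\mu^2$. The expansion consists of a bounded number of terms, each a bounded multiple of $\Sigma\Sigma'/n$, where
$$\Sigma=\sum_k\alpha_k^pb_k^q,\qquad \Sigma'=\sum_{k'}\alpha_{k'}^{p'}b_{k'}^{q'}.$$
The multi-indices satisfy $|q|,|p'|\ge1$ and $|p|+|p'|=|q|+|q'|\le3$. There are four cases.

- If $|p|\ge1$, both sums have subgaussian norm $\lesssim1$. This is deterministic when the degree in $\alpha$ is at least two. In degree one the mean is zero and (T2) applies. The term therefore has subexponential norm $\lesssim1/n\le\mu^2$.
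- If $p=0$ and $|q|=1$, then $\Sigma=0$.
- If $p=0$, $|q|=2$ and $|q'|=1$, then $|p'|=3$ and $|\Sigma|\lesssim n$. The sum $\Sigma'$ has mean zero. By (T2), its subgaussian norm is $\lesssim(\sum_l\|a_l\|^6)^{1/2}\lesssim\mu^2$.
- The terms with $p=q'=0$ add up to $x\kappa_2+x^2\kappa_3/2$.

Put $K(x)=x^2\kappa_2/2+x^3\kappa_3/6$ and $T_0=T-K'(x)$. We have shown that $\mathbb P(|T_0|>y\vartheta)\le2e^{-y}$ for all $y>0$, with some $\vartheta\lesssim\mu^2$.

Let $M_*(x)=\mathbb E|e^{xS}|$, which is at least $1$ by Jensen's inequality. By (T2), $\mathbb E|e^{2xS}|\le e^{\ell}$ for some $1\le\ell\lesssim1$. By Hölder's inequality, the event $|T_0|>2\ell\vartheta$ contributes $O(\vartheta)$ to $\mathbb E|e^{xS}T_0|$. Therefore

$$|M'(x)-K'(x)M(x)|\lesssim\mu^2M_*(x).\tag{14}$$

Applying (14) to $\operatorname{Re}b$ and integrating the logarithmic derivative gives $M_*(x)=e^{x^2\kappa_*/2+o(1)}$. For complex $b$ we have $\operatorname{Re}\kappa_2\le\kappa_*$, so (14) gives
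$$|M(1)-e^{K(1)}|\lesssim\mu^2\int_0^1|e^{K(1)-K(x)}|\,M_*(x)\,dx\lesssim\mu^2e^{\kappa_*/2}.\qquad∎$$

*Proof of Lemma 2.* Let $\zeta=t+\mathrm i\sqrt\tau\,g$, with $g$ standard normal. A Gaussian integral gives $\psi(x)=\mathbb Ee^{\zeta x-\zeta^2/2}$. Define a complex measure $\nu$ so that, for entire $f$,
$$\int f\,d\nu=\mathbb Ef(\zeta)-f(0)-tf'(0),$$
writing $f'(0)$ as a Cauchy integral over the unit circle. Then $\phi(x)=\int e^{zx-z^2/2}\,d\nu(z)$, and $\nu$ annihilates $1$ and $z$.

Put $w(z)=e^{(\operatorname{Im}z)^2/2}$. Since $\tau<1$, we have $\int w\,d|\nu|=O(t)$. The region $|z|>\log n$ contributes at most $e^{-c\log^2n}$ to this integral.

Apply Lemma 5 to the vectors $(a_l,a_l')$ and $(zb_k,z'b_k')$. Here $\kappa_2=z^2+z'^2+2\rho zz'$, and $\kappa_3$ is a homogeneous cubic in $(z,z')$ with coefficients $\lesssim\mu$. For $|z|,|z'|\le\log n$ we obtain

$$\Big|\mathbb Ee^{z\eta-z^2/2+z'\eta'-z'^2/2}-\big(1+\rho zz'+\kappa_3/6\big)\Big|\lesssim(\rho^2+\mu^2)\,w(z)w(z').\tag{15}$$

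On the rest of the support of $\nu\otimes\nu$, the left side is $\lesssim w(z)w(z')$, by Lemma 5 applied to the real parts. That region therefore contributes a negligible amount.

Every monomial of $1+\rho zz'+\kappa_3/6$ has degree at most one in $z$ or in $z'$. It is thus annihilated by $\nu\otimes\nu$, and integrating (15) proves the two-point bound.

Setting $z'=0$ and integrating against the law of $\zeta$ gives $\mathbb E\psi(\eta)=1+o(1)$. Finally,
$$\mathbb E\phi(\eta)^2\le3\big(\|\psi\|_\infty\,\mathbb E\psi(\eta)+1+t^2\,\mathbb E\eta^2\big)\lesssim\|\psi\|_\infty.\qquad∎$$

## Appendix B. Examples of incoherent families

**Mutually unbiased bases.** When $d$ is a power of $4$, there are $d/2+1$ real mutually unbiased bases [7]. Take $n/d$ of them, scaled by $\sqrt d$. Isotropy and (F2) are immediate. Random signs give $\mathbb E\|\bar v\|^2=d/n$, so some choice of signs satisfies (F1).

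The matrices $v_kv_k^\top-I$ from different bases are orthogonal. Within one basis, their Gram matrix is at most $d^2I$. For unit $x$, this gives $\sum_k(\langle x,v_k\rangle^2-1)^2\le d^2$, that is,
$$\frac1n\sum_k\langle x,v_k\rangle^4\le1+\frac{d^2}n\lesssim1.$$
Hölder's inequality then gives (F3).

**Log-concave samples.** After a linear map, we may assume that the law is isotropic. Its Poincaré constant is $O(\log d)$ [17], so w.h.p. $\max_k|\|v_k\|-\sqrt d|\lesssim1$. Its marginals are subexponential, so w.h.p. $\max_{i\ne k}|\langle v_i,v_k\rangle|\lesssim\sqrt d$. Also $\mathbb E\|\bar v\|^2=d/n$.

For unit $x$ we have $\mathbb E|\langle x,v\rangle|\ge c$. By symmetrization and contraction, the empirical mean differs from this expectation by $O_{\mathbb P}(\sqrt{d/n})$, uniformly in $x$. This gives (F3).

Finally, the sample second-moment matrix satisfies $\|\widehat\Sigma-I\|_{\rm op}\lesssim d^{-1/2}$ w.h.p. [23]. Applying $\widehat\Sigma^{-1/2}$ makes the family exactly isotropic and changes each inner product by $\lesssim\sqrt d$. Thus (F1)–(F3) hold w.h.p.
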